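# A Short Proof of the Spectral von Mises Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

The influence function (IF) of a statistical functional represents its pathwise derivative in $L^2(P)$. The spectral von Mises formula of Mukhin [Muk25] expands a regularized IF in a series whose coefficients are shrunken pathwise derivatives. This note proves the formula, under its original hypotheses, by moving the penalty into the inner product. The formula then becomes the expansion of one vector in an orthogonal basis, and the shrinkage factors are the reciprocal squared lengths of the basis vectors. The proof (i) does not differentiate the objective, (ii) solves no equation, and (iii) needs no separate argument for existence or convergence. The same device gives a short consistency proof for the associated kernel estimator.

## 1 Introduction

Let $\theta(P)$ be a scalar parameter of a probability measure $P$. Its influence function $\psi_P$ records the first-order response of $\theta$ to perturbations of $P$. The calculation of von Mises [Mis47] recovers $\psi_P$ one point at a time. The main result of [Muk25], Theorem 3.3 there, instead recovers a smoothed version of the whole function from the derivatives of $\theta$ along a basis of scores:

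$$\psi_{P,\lambda}=\sum_{j\ge1}\frac{D\theta_P[e_j]}{1+2\lambda/\sigma_j}\,e_j. \tag{1.1}$$

Here $\psi_{P,\lambda}$ is defined by a penalized minimization over a Hilbert space $H$. The functions $e_j$ are orthonormal in $L^2(P)$, the functions $\sqrt{\sigma_j}e_j$ are orthonormal in $H$, and the series converges in $H$.

**Example 1.1.** Let $P=N(0,1)$, and let $H$ be the mean-zero Sobolev space with $\|v\|_H^2=\int (v')^2\,dP$. The $e_j$ are the normalized Hermite polynomials of degree $j\ge1$, and $\sigma_j=1/j$. The variance functional has $\psi_P(x)=x^2-1$, and (1.1) gives $\psi_{P,\lambda}(x)=(x^2-1)/(1+4\lambda)$. The denominator equals $\int e_2^2\,dP+2\lambda\|e_2\|_H^2$, which is the squared length of $e_2$ in a penalized norm.

**Prior works** The proof in [Muk25, §3.3, App. B.2–B.3] appeals to convex optimality conditions and computes the Gateaux derivative of the objective. It converts this derivative into an $H$-gradient through an adjoint operator, diagonalizes, and solves an infinite system for the coefficients. Finally it observes that the coefficients define an element of $H$.

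Formula (1.1) is also an instance of the filter formula for Tikhonov regularization, which appears in learning theory in [CS02]. Textbook proofs of that formula [KS05, ch. 2; Kaa23] invert the normal operator by the Riesz or Lax–Milgram theorem, solve the normal equation in the singular basis, and verify that the solution minimizes the objective. Singh [Sin21] treats a penalized objective of the same form through its first-order condition.

The device used here is classical. The closest precedent I know is Shang and Cheng [SC13, §2.2, Prop. 2.1], who build on earlier smoothing spline theory. They include the penalty in the inner product and expand the representer of point evaluation with denominators of the same form. Representers of pathwise derivatives on sieves appear in [CP15], and with a ridge-adjusted inner product in [BGG26, §4.5]. Mukhin also interprets $\psi_{P,\lambda}$ as a gradient for a stronger metric [Muk25, §3.2], but does not prove the formula that way.

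**Contribution** This note turns that interpretation into a complete proof. The earlier proofs of (1.1) described above all set up and solve a normal equation. In the penalized inner product the normal operator is the identity, so that stage disappears. What remains is a comparison of two norms, a completed square and an orthogonal expansion. No lemma of [Muk25] and no result of regularization theory is used. I claim the simplification, not the formula or the Hilbert space technique.

**Paper organization** Section 2 gives the definitions and the two standard facts that are used. Section 3 contains the theorem and its entire proof. Section 4 and the Appendix are a supplement on the kernel estimator, and Section 3 does not depend on them.

**Notation** $L_0^2(P)$ is the space of real, square-integrable, mean-zero functions on $\mathcal X\subset\mathbb R^d$. Its inner product and norm are $\langle\cdot,\cdot\rangle_P$ and $\|\cdot\|_P$. An orthogonal basis is a sequence of nonzero, pairwise orthogonal vectors with dense span.

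## 2 Pathwise derivatives

A path $t\mapsto P_t$ with $P_0=P$ is *regular with score* $v\in L_0^2(P)$ if it is differentiable in quadratic mean at $t=0$ with that score [Vaa98, §25.3]. The functional $\theta$ is *pathwise differentiable* at $P$, with IF $\psi_P\in L_0^2(P)$, if along every such path

$$\Big[\frac{d}{dt}\theta(P_t)\Big]_{t=0}=D\theta_P[v]=\langle\psi_P,v\rangle_P. \tag{2.1}$$

We use two basic facts about a real Hilbert space [SS05, ch. 4].

- **Riesz representation.** Every bounded linear functional equals $\langle g,\cdot\rangle$ for a unique vector $g$.
- **Orthogonal expansion.** If $(u_j)$ is an orthogonal basis, then every vector $g$ equals $\sum_j\langle g,u_j\rangle u_j/\|u_j\|^2$, with convergence in norm.

## 3 Spectral von Mises representation

### 3.1 Regularized representation

Let $H\subset L_0^2(P)$ be a Hilbert space with its own inner product $\langle\cdot,\cdot\rangle_H$, and let $\lambda\ge0$. As in [Muk25, (3.2)], the regularized IF is

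$$\psi_{P,\lambda}:=-\operatorname*{arg\,min}_{\phi\in H}J_\lambda(\phi),\qquad J_\lambda(\phi):=D\theta_P[\phi]+\tfrac12\|\phi\|_P^2+\lambda\|\phi\|_H^2. \tag{3.1}$$

Existence and uniqueness of the minimizer are not assumed. They are part of the theorem below.

> **Main idea:** *The two quadratic terms of $J_\lambda$ add up to $\frac12\|\phi\|_\lambda^2$, where*
> $$\langle u,v\rangle_\lambda:=\langle u,v\rangle_P+2\lambda\langle u,v\rangle_H. \tag{3.2}$$
> *Represent $D\theta_P$ in this inner product, and expand the representer in the same inner product.*

### 3.2 Spectral representation

**Theorem 3.1** [Spectral von Mises formula; Muk25, Thm 3.3]. *Let $(e_j)_{j\ge1}$ be an orthonormal basis of $L_0^2(P)$. Let $\sigma_j>0$ decrease to zero, and suppose that $(\sqrt{\sigma_j}e_j)_{j\ge1}$ is an orthonormal basis of $H$. Assume that the inclusion of $H$ in $L_0^2(P)$ is the adjoint of*

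$$S:L_0^2(P)\to H,\qquad Su=\sum_j\sigma_j\langle u,e_j\rangle_P\,e_j.$$

*Let $\theta$ be pathwise differentiable at $P$, and let $t\mapsto P_t^j$ be any regular path through $P$ with score $e_j$. Then for every $\lambda>0$ the minimizer in (3.1) exists and is unique, and*

$$\psi_{P,\lambda}=\lim_{r\to\infty}\sum_{j=1}^r\frac{1}{1+2\lambda/\sigma_j}\Big[\frac{d}{dt}\theta(P_t^j)\Big]_{t=0}e_j\qquad\text{in the norm of }H. \tag{3.3}$$

*For $\lambda=0$ a minimizer exists if and only if $\psi_P\in H$. In that case it is unique and (3.3) holds as well.*

*Proof.* The operator $S$ is bounded, since $\|Su\|_H^2=\sum_j\sigma_j\langle u,e_j\rangle_P^2\le\sigma_1\|u\|_P^2$. Its adjoint, the inclusion, has the same norm, so $\|v\|_P^2\le\sigma_1\|v\|_H^2$ on $H$.

Let $\lambda>0$. Then

$$2\lambda\|v\|_H^2\le\|v\|_\lambda^2\le(\sigma_1+2\lambda)\|v\|_H^2,$$

so $H$ is a Hilbert space under (3.2), with the same topology as before. The $e_j$ have dense span and are orthogonal for both terms of (3.2). They therefore form an orthogonal basis, with $\|e_j\|_\lambda^2=1+2\lambda/\sigma_j$.

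Since $|D\theta_P[v]|\le\|\psi_P\|_P\|v\|_\lambda$, there is $g\in H$ with $D\theta_P=\langle g,\cdot\rangle_\lambda$ on $H$. Then

$$J_\lambda(\phi)=\tfrac12\|\phi+g\|_\lambda^2-\tfrac12\|g\|_\lambda^2$$

has the unique minimizer $-g$. Hence, with convergence in $H$,

$$\psi_{P,\lambda}=g=\sum_j\frac{\langle g,e_j\rangle_\lambda}{\|e_j\|_\lambda^2}\,e_j=\sum_j\frac{D\theta_P[e_j]}{1+2\lambda/\sigma_j}\,e_j.$$

By (2.1), this is (3.3).

For $\lambda=0$, we have $J_0(\phi)=\frac12\|\phi+\psi_P\|_P^2-\frac12\|\psi_P\|_P^2$. The space $H$ contains every $e_j$ and so is dense in $L_0^2(P)$. Thus the infimum over $H$ is attained exactly when $\psi_P\in H$, and only at $-\psi_P$. In that case the expansion $\psi_P=\sum_jc_je_j$ in $H$ also converges in $L^2(P)$, so $c_j=\langle\psi_P,e_j\rangle_P=D\theta_P[e_j]$. ∎

**Remark 3.2.** For $\lambda>0$ the argument needs only that the inclusion is bounded and that $D\theta_P$ is bounded on $H$. Under these two conditions,

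$$\psi_{P,\lambda}=\sum_j\frac{D\theta_P[u_j]}{\|u_j\|_\lambda^2}\,u_j$$

for *every* basis $(u_j)$ of $H$ that is orthogonal for (3.2). Applying the argument to $\operatorname{span}\{u_1,\dots,u_r\}$ shows that the $r$th partial sum is the exact solution of (3.1) over that subspace.

## 4 Kernel von Mises estimator

The same inner product simplifies the consistency result [Muk25, Thm 4.7].

**Assumption 4.1** [Mercer kernel]. *The measure $P$ has density $f$ and compact support $\mathcal X$. The kernel $K$ on $\mathcal X$ is continuous and positive semidefinite. Its reproducing kernel Hilbert space $H$ is a dense subspace of $L_0^2(P)$.*

Write $k_x=K(\cdot,x)$ and $\kappa=\max_xK(x,x)$. For an i.i.d. sample $X_1,\dots,X_n$ from $P$, define operators on $H$ by

$$Tv=\int v(x)k_x\,dP(x),\qquad T_nv=\frac1n\sum_{i=1}^nv(X_i)k_{X_i}.$$

Both are positive with trace at most $\kappa$, and $\langle Tu,v\rangle_H=\langle u,v\rangle_P$. Let $(\sigma_j,e_j)$ and $(\hat\sigma_j,\hat e_j)$ be their eigenpairs with positive eigenvalues, in decreasing order. Normalize them so that $(\sqrt{\sigma_j}e_j)$ and $(\sqrt{\hat\sigma_j}\hat e_j)$ are each orthonormal in $H$. These are the Mercer basis and its Nyström estimate. Beyond the rank of $T_n$, set $\hat\sigma_j=0$ and omit the corresponding terms below.

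Let $\hat f$ be a density estimate on $\mathcal X$, and let $\hat D[v]=\int\psi_{\hat f}\,v\,\hat f\,dx$. This is the derivative of $\theta$ at $\hat f$ along the score $v-\int v\hat f\,dx$. The rank-$r$ surrogate and its estimator are

$$\psi_\lambda^r=\sum_{j\le r}\frac{D\theta_P[e_j]}{1+2\lambda/\sigma_j}\,e_j,\qquad \hat\psi_\lambda^r=\sum_{j\le r}\frac{\hat D[\hat e_j]}{1+2\lambda/\hat\sigma_j}\,\hat e_j.$$

We assume that

$$\eta_n:=\sup_{\|v\|_H\le1}\big|\hat D[v]-D\theta_P[v]\big|\to0\quad\text{in probability}. \tag{4.1}$$

This follows from the conditions used in [Muk25, App. C.4]: $\hat f\le Cf$, $\hat f\to f$ $P$-almost everywhere, and $\psi_{\hat f}\to\psi_P$ in $L^1(P)$. Indeed, $\sup|v|\le\sqrt\kappa\|v\|_H$ gives

$$\eta_n\le\sqrt\kappa\Big(C\|\psi_{\hat f}-\psi_P\|_{L^1(P)}+\int|\psi_P|\,|\hat f/f-1|\,dP\Big),$$

and the integral tends to zero by dominated convergence.

**Theorem 4.2** [Consistency]. *Under Assumption 4.1 and (4.1), the following hold, with limits in probability.*

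*(i) For fixed $\lambda\ge0$ and fixed $r$ with $\sigma_r>\sigma_{r+1}$, we have $\|\hat\psi_\lambda^r-\psi_\lambda^r\|_H\to0$.*

*(ii) Suppose $\lambda_n\to0$, $\sqrt n\lambda_n\to\infty$ and $\eta_n/\sqrt{\lambda_n}\to0$. Then $\|\hat\psi_{\lambda_n}^{r_n}-\psi_P\|_P\to0$ for every sequence $r_n\to\infty$. A deterministic decreasing sequence $\lambda_n$ with these properties exists.*

The gap condition in (i) makes $\psi_\lambda^r$ independent of the choice of eigenbasis. The statement in [Muk25] omits it, but the proof there assumes distinct eigenvalues. Part (ii) needs no gap and does not require the rank to grow slowly. The proof is in the Appendix.

**Limitations and future work** Simplicity is a comparison, and mine is with the proofs described in Section 1, which are the shortest I know. The ingredients are standard, so specialists may know the abstract argument. Theorem 3.1 concerns the penalized problem that defines $\psi_{P,\lambda}$. The constrained problem in [Muk25, Lemma 3.2] is not used or discussed. Rates for the estimator would require bounds on $\eta_n$ and on the approximation of $\psi_P$ by $H$, which are not pursued here.

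## References

[Ami19] A. A. Amini. "Spectrally-truncated kernel ridge regression and its free lunch". arXiv:1906.06276 (2019).

[BGG26] G. Ballarin, L. Gonon, and L. Grigoryeva. "Statistical inference with ill-conditioned random weight neural network sieves". arXiv:2611.26410 (2026).

[Cia78] P. G. Ciarlet. *The Finite Element Method for Elliptic Problems*. North-Holland, 1978.

[CP15] X. Chen and D. Pouzo. "Sieve Wald and QLR inferences on semi/nonparametric conditional moment models". *Econometrica* 83.3 (2015). arXiv:1411.1144.

[CS02] F. Cucker and S. Smale. "On the mathematical foundations of learning". *Bulletin of the American Mathematical Society* 39.1 (2002), pp. 1–49.

[DFH16] L. H. Dicker, D. P. Foster, and D. Hsu. "Kernel ridge vs. principal component regression: minimax bounds and adaptability of regularization operators". arXiv:1605.08839 (2016).

[Kaa23] V. Kaarnioja. *Inverse Problems*, fifth lecture. Lecture notes, FU Berlin, 2023.

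[KS05] J. Kaipio and E. Somersalo. *Statistical and Computational Inverse Problems*. Springer, 2005.

[Mis47] R. von Mises. "On the asymptotic distribution of differentiable statistical functions". *The Annals of Mathematical Statistics* 18.3 (1947), pp. 309–348.

[Muk25] Y. Mukhin. "Kernel von Mises formula of the influence function". *Advances in Neural Information Processing Systems* (2025).

[SC13] Z. Shang and G. Cheng. "Local and global asymptotic inference in smoothing spline models". *The Annals of Statistics* 41.5 (2013), pp. 2608–2638.

[Sin21] R. Singh. "Kernel ridge Riesz representers: generalization, mis-specification, and the counterfactual effective dimension". arXiv:2102.11076 (2021, revised 2024).

[SS05] E. M. Stein and R. Shakarchi. *Real Analysis: Measure Theory, Integration, and Hilbert Spaces*. Princeton University Press, 2005.

[Vaa98] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

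## A Proof of Theorem 4.2

Part (i) treats the estimator as a spectral filter, as is usual in kernel regression. See [DFH16; Ami19] for related truncated estimators. Part (ii) follows the energy argument behind the Céa and Strang lemmas for finite elements [Cia78].

Put $\epsilon_n=\|T_n-T\|_{\rm op}$. The operator $T_n$ is an average of $n$ independent rank-one operators, each with mean $T$ and Hilbert–Schmidt norm at most $\kappa$. Hence

$$E\epsilon_n^2\le E\|T_n-T\|_{\rm HS}^2\le\kappa^2/n. \tag{A.1}$$

### A.1 Fixed rank

Let $m$ and $\hat m$ represent $D\theta_P$ and $\hat D$ in $\langle\cdot,\cdot\rangle_H$, so that $\|\hat m-m\|_H=\eta_n$. Put $\gamma=(\sigma_r-\sigma_{r+1})/3$. Choose a continuous function $F$ on $[0,\kappa]$ with $F(s)=0$ for $s\le\sigma_{r+1}+\gamma$ and $F(s)=1/(s+2\lambda)$ for $s\ge\sigma_r-\gamma$. Then $\psi_\lambda^r=F(T)m$.

Weyl's inequality for the ordered eigenvalues of positive compact operators states that $|\hat\sigma_j-\sigma_j|\le\epsilon_n$ for all $j$. On the event $\epsilon_n\le\gamma$, whose probability tends to one, we therefore have $\hat\psi_\lambda^r=F(T_n)\hat m$ and

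$$\|\hat\psi_\lambda^r-\psi_\lambda^r\|_H\le\|F\|_\infty\,\eta_n+\|F(T_n)-F(T)\|_{\rm op}\|m\|_H.$$

For any polynomial $p$,

$$\|F(T_n)-F(T)\|_{\rm op}\le2\|F-p\|_\infty+\|p(T_n)-p(T)\|_{\rm op}.$$

The first term can be made arbitrarily small by the Weierstrass theorem. For fixed $p$, the second tends to zero in probability by (A.1). Together with (4.1), this proves (i).

### A.2 Growing rank

Fix $\lambda>0$ and $r\ge1$, and work on the event $\epsilon_n\le\lambda$. The empirical version of (3.2) is $[u,v]=\langle T_nu,v\rangle_H+2\lambda\langle u,v\rangle_H$. On this event,

$$[v,v]\ge\|v\|_P^2+\lambda\|v\|_H^2. \tag{A.2}$$

Let $V=\operatorname{span}\{\hat e_j:j\le r\}$. Since $[\hat e_i,\hat e_j]=(1+2\lambda/\hat\sigma_j)\delta_{ij}$, we have $[\hat\psi_\lambda^r,v]=\hat D[v]$ for all $v\in V$.

Take any $h\in H$. Let $h_V$ be its $H$-orthogonal projection on $V$, and put $d=\hat\psi_\lambda^r-h_V\in V$. Because $T_n$ is self-adjoint and preserves $V$, we have $[h_V,d]=[h,d]$. Thus

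$$\begin{aligned}[d,d]&=\hat D[d]-[h,d]\\
&=(\hat D-D\theta_P)[d]+\langle\psi_P-h,d\rangle_P+\langle(T-T_n-2\lambda)h,d\rangle_H\\
&\le\|\psi_P-h\|_P\|d\|_P+(\eta_n+3\lambda\|h\|_H)\|d\|_H.\end{aligned}$$

By (A.2), both $\|d\|_P$ and $\sqrt\lambda\|d\|_H$ are at most $[d,d]^{1/2}$. It follows that

$$\|d\|_P\le[d,d]^{1/2}\le\|\psi_P-h\|_P+\eta_n/\sqrt\lambda+3\sqrt\lambda\|h\|_H.$$

On $V^\perp$ the operator $T_n$ has norm $\hat\sigma_{r+1}$, which is at most $\kappa/r$ by the trace bound. Hence

$$\|h-h_V\|_P^2=\langle T(h-h_V),h-h_V\rangle_H\le(\kappa/r+\lambda)\|h\|_H^2.$$

The triangle inequality now gives

$$\|\hat\psi_\lambda^r-\psi_P\|_P\le2\|\psi_P-h\|_P+\big(4\sqrt\lambda+\sqrt{\kappa/r}\big)\|h\|_H+\eta_n/\sqrt\lambda. \tag{A.3}$$

By (A.1) and Markov's inequality, (A.3) holds with probability at least $1-\kappa^2/(n\lambda^2)$. Along the sequences in (ii), this probability tends to one, and for fixed $h$ the last two terms of (A.3) tend to zero in probability. The first term can be made arbitrarily small because $H$ is dense in $L_0^2(P)$. This proves the convergence in (ii).

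Finally, let $\delta_n=\sup_{k\ge n}E\min(\eta_k,1)$, which decreases to zero by (4.1). Take $\lambda_n=n^{-1/4}+\delta_n$. Then $\lambda_n$ decreases to zero, $\sqrt n\lambda_n\to\infty$, and

$$E\min(\eta_n,1)/\sqrt{\lambda_n}\le\sqrt{\delta_n}\to0.$$

Since $\Pr(\eta_n>1)\to0$, it follows that $\eta_n/\sqrt{\lambda_n}\to0$ in probability. ∎
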